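\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inv}{^{\leftarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{When Does an LRU Cluster with Consistent Hashing\\ Behave Like One Cache under Independent Requests?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large caching systems hash their data items to many servers, each of which runs the least-recently-used (LRU) policy. Ji, Quan and Tan showed that the miss ratio of such a cluster is almost surely asymptotic to that of one virtual LRU cache. They assumed Zipf popularities with exponent $\alpha>1$, a fixed number of servers and fully independent hashing. Keeping their model of independent requests for unit-size items, we relax each of these hypotheses. For a fixed number $N\geq2$ of servers and fully independent hashing, we give an explicit series test that is necessary and sufficient for their conclusion, among all popularity distributions with infinite support. When the test fails, the miss ratio is not almost surely asymptotic to any deterministic function. Heavy-tailed Weibull popularities pass exactly when their exponent is below $1/2$. For Zipf popularities with $\alpha>1$, we show that $d$-wise independent hashing guarantees a vanishing mean relative error, uniformly in the number of servers, if and only if $d>\alpha$. Finally, for every popularity distribution and every number of servers of size at least $k$, pairwise independence gives a mean additive error $O(k^{-1/2})$, and this order is optimal.
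\end{abstract}

\section{Introduction}

A key-value cache that outgrows one machine is spread over a cluster. A hash function names the server responsible for each data item, and every server manages its own memory. Capacity planning is simple if the cluster misses as often as one large cache, whichever hash function happens to be drawn.

Ji, Quan and Tan~\cite{JQT} proved that this holds asymptotically for LRU servers under the independent reference model. Their main theorem gives the miss ratio of each server, and of the cluster, for almost every hash function as the cache sizes grow. It has three hypotheses: the popularities follow Zipf's law with exponent $\alpha>1$, the number of servers is fixed, and the hash values are fully independent.

We replace the first hypothesis by a condition that is both necessary and sufficient. The mechanism behind it is easy to describe. A server's share of the $y$ most popular items fluctuates by about $\sqrt y$, so the miss curve must be insensitive to a change of that size in the cache capacity. We identify exactly how insensitive it must be, with no regularity assumption on the popularities. We then remove the other two hypotheses, measuring the error in mean. Here a second threshold appears: the independence needed from the hash function grows with the Zipf exponent.

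\subsection{Background}

\subsubsection{Consistent hashing}
Servers and items are mapped to a ring, and each server owns the items in the arc that precedes it~\cite{Karger}. Once the servers are placed, an item reaches server $m$ with a probability $\mu_m$ given by the length of its arc. Hash families with short descriptions typically guarantee independence only among a few items at a time.

\subsubsection{LRU caching}
An LRU cache of size $k$ holds the $k$ distinct items requested most recently. The characteristic time approximation~\cite{Fagin,Che} replaces this set by the items requested in a time window of fixed length, chosen so that their expected number is $k$.

\subsection{Contributions of this paper}

All results concern independent requests for items of unit size.

\noindent (I) For fixed $N\geq 2$, fully independent hashing and cache sizes growing in fixed proportions, we characterize the popularity distributions with infinite support for which the main theorem of~\cite{JQT} holds (Theorem~\ref{th:1}). We do this for almost sure convergence and for convergence in probability. The two criteria differ. The virtual cache and the characteristic time approximation of~\cite{JQT} extend to the whole class.

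\noindent (II) For Zipf popularities with $\alpha>1$, we bound the mean relative error uniformly in the number of servers, their sizes and their hashing probabilities. We prove that $\lfloor\alpha\rfloor+1$ is the least degree of independence that guarantees such a bound (Theorem~\ref{th:2}).

\noindent (III) For arbitrary popularities, including finite catalogues, and pairwise independent hashing, we find the optimal order of the mean additive error (Theorem~\ref{th:3}).

\subsection{Related work}

The closest result is that of~\cite{JQT}. Saino et al.~\cite{Saino16,Saino20} study load imbalance in sharded caches and use the characteristic time approximation to compare them with a single cache. Bender et al.~\cite{Bender} treat worst-case request sequences and fully random hashing. On sequences of polynomial length, they show that sets of size $\omega(\log n)$ and total size $n$ are as good as one LRU cache of size $(1-o(1))n$, and that this fails for sets of size $o(\log n)$. Our request model is narrower than theirs. In return, Theorems~\ref{th:2} and~\ref{th:3} need no spare capacity, no relation between the number and the size of the servers, and only bounded independence.

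For a single cache, Jelenkovi\'c~\cite{Jel} found the asymptotic miss ratio under Zipf's law. Jelenkovi\'c and Kang~\cite{JK} and Tan et al.~\cite{Tan} treat wider classes, including moderately heavy Weibull tails. The characteristic time approximation has been justified under various conditions in~\cite{Fagin,FRR,JNT,Tan}. Lemma~\ref{le:ct} below is a version of this fact adapted to our needs. These works do not involve a random hash function.

Several ideas are borrowed. The Poisson embedding is that of Fill and Holst~\cite{FH}. Reading each server's contents from one global LRU list goes back to Smith~\cite{Smith}. Square-root insensitivity, with its Weibull threshold $1/2$, is known from queueing theory~\cite{AKS,JMZ}. Our series has the form of Prokhorov's criterion for the strong law of large numbers~\cite{Prok}. Matching low moments is an established way to build bad hash families of limited independence; see P\u{a}tra\c{s}cu and Thorup~\cite{PT}.

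\section{Model description}

Items are numbered $i\in\NN=\{1,2,\dots\}$. Requests are independent, and ask for item $i$ with probability $q_i$, where $q_1\geq q_2\geq\cdots\geq0$ and $\sum_iq_i=1$. There are $N$ LRU servers with integer sizes $x_1,\dots,x_N\geq 1$. A random hash function $H$, independent of the requests, satisfies $\PP[H(i)=m]=\mu_m>0$ for all $i$ and $1\leq m\leq N$. Server $m$ is responsible for the set $A_m=\{i:H(i)=m\}$. We call $H$ \emph{$d$-wise independent} if its values at any $d$ distinct items are independent. The Simple Uniform Hashing Assumption of~\cite{JQT} is stronger.

\begin{assumption}[SUHA]\label{as:1}
The variables $H(1),H(2),\dots$ are mutually independent.
\end{assumption}

Place the requests at the points of a unit-rate Poisson process. In stationarity, the times $E_i$ since the last request for each item are independent exponential variables with rates $q_i$. An LRU cache of size $k$ that is responsible for a set $A$ holds the $k$ items of $A$ with the smallest $E_i$. Define
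\[
L_A(k)=\sum_{i\in A}q_i\,\PP[\text{$i$ is not in this cache}],\qquad
P^H=\sum_{m=1}^NL_{A_m}(x_m),\qquad M(y)=L_{\NN}(\lfloor y\rfloor).
\]
Thus $P^H$ is the miss ratio of the cluster conditional on $H$, and $M(y)$ is the miss ratio of one cache of size $\lfloor y\rfloor$ that serves all requests. The miss ratio among the requests sent to server $m$ is $W_mL_{A_m}(x_m)$, where $W_m=1/\sum_{i\in A_m}q_i$.

Put $p_i(t)=1-e^{-q_it}$ and
\[
T_A(t)=\sum_{i\in A}p_i(t),\qquad g_A(t)=T_A'(t)=\sum_{i\in A}q_ie^{-q_it},\qquad v_A(t)=tg_A(t).
\]
If all $q_i$ are positive and $A$ is infinite, then $T_A$ is a concave increasing bijection of $[0,\infty)$, with inverse $T_A\inv$. The characteristic time approximation and its decay rate are
\[
F_A(y)=g_A(T_A\inv(y)),\qquad \kappa_A(y)=-F_A'(y)/F_A(y).
\]
We omit the subscript when $A=\NN$. Explicitly,
\begin{equation}\label{eq:kappa}
\kappa(T(t))=\Big(\frac1g\Big)'(t)=\frac{\sum_iq_i^2e^{-q_it}}{\big(\sum_iq_ie^{-q_it}\big)^2}.
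\end{equation}
We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it stays between two positive constants. For Zipf popularities $q_i\sim c_\circ i^{-\alpha}$ with $\alpha>1$, Theorem~3 of~\cite{Jel} states that
\begin{equation}\label{eq:zipf}
M(y)\sim \frac{c_\circ\,\Gamma(1-1/\alpha)^\alpha}{\alpha\,y^{\alpha-1}},\qquad y\to\infty.
\end{equation}

\section{Main results}

We first keep the cluster fixed and allow any popularity distribution with infinite support. We then let the number of servers be arbitrary and weaken the hash function.

\subsection{Asymptotic miss ratio for general popularities}

The sensitivity of $F$ to a change of order $\sqrt y$ in a cache size $y\approx2^j$ is measured by
\[
\eta_j=2^{j/2}\max_{2^j\leq y\leq2^{j+1}}\kappa(y),\qquad j\geq0 .
\]

\begin{theorem}\label{th:1}
Suppose that $q_i>0$ for all $i$ and that Assumption~\ref{as:1} holds. Fix $N\geq2$ and $b_1,\dots,b_N>0$. Let $x_m=\lfloor b_mx\rfloor$, and let the real parameter $x$ tend to infinity. The following are equivalent.
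\begin{enumerate}
\item[(a)] $\sum_j\exp(-\epsilon/\eta_j^2)<\infty$ for every $\epsilon>0$.
\item[(b)] For every $m$, $L_{A_m}(x_m)\sim\mu_mF(b_mx/\mu_m)$ almost surely.
\item[(c)] For some deterministic function $c(x)>0$, $P^H\sim c(x)$ almost surely.
\end{enumerate}
The equivalence also holds with (a) replaced by $\eta_j\to0$, and with the ratios in (b) and (c) tending to $1$ in probability. When the conditions hold, we have, in the corresponding sense,
\begin{equation}\label{eq:virtual}
P^H\sim\sum_{m=1}^N\mu_mM(b_mx/\mu_m)\sim M(\bar x)\sim F(\bar x),
\end{equation}
where $\bar x$ is the solution of $F(\bar x)=\sum_m\mu_mF(b_mx/\mu_m)$.
\end{theorem}
\begin{proof}See Section~\ref{pf:1}.\end{proof}

Condition (a) depends only on the popularities. By (c), no other deterministic formula can succeed where (\ref{eq:virtual}) fails. If the sizes are proportional to the hashing probabilities, then $\bar x=\sum_mb_mx$ is the total size. Zipf popularities satisfy (a) by Corollary~\ref{co:1} below. For them $F\sim M$, and (b) with (\ref{eq:zipf}) gives
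\[
W_mL_{A_m}(x_m)\sim\frac{(\mu_m\Gamma(1-1/\alpha))^\alpha c_\circ W_m}{\alpha\,x_m^{\alpha-1}},
\]
which is Theorem~1 of~\cite{JQT}.

\subsection{Many servers and limited independence}

The sizes $x_m$ are now arbitrary. We compare $P^H$ with
\[
P^\ast=\sum_{m=1}^N\mu_mM(x_m/\mu_m).
\]
For $N$ identical servers of size $k$, this is the miss ratio $M(Nk)$ of the pooled cache.

\begin{theorem}\label{th:2}
Let $q_i\sim c_\circ i^{-\alpha}$ with $\alpha>1$, and let $d$ be a positive integer.
\begin{enumerate}
\item[(i)] Suppose that $d>\alpha$. There is a constant $C$, depending only on $(q_i)$ and $d$, such that
\[
\EE\left|P^H/P^\ast-1\right|\leq C\,k^{-(d-\alpha)/(2d-2)}
\]
for all $N$, all $(\mu_m)$, all $d$-wise independent $H$, and all sizes with $k=\min_mx_m\geq2d$.
\item[(ii)] Suppose that $d\leq\alpha$. For every $k\geq 1$ there are a constant $c>0$ and $d$-wise independent hash functions $H_N$ onto $N$ servers, with $\mu_m=1/N$ and $x_m=k$, such that
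\[
\PP\left[P^{H_N}\geq c\,(\log N)\,P^\ast\right]\to1,\qquad N\to\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:2}.\end{proof}

In particular, pairwise independence suffices uniformly in $N$ exactly when $\alpha<2$. For the additive error it always suffices.

\begin{theorem}\label{th:3}
There is an absolute constant $C$ such that, for every popularity distribution, every cluster and every pairwise independent $H$,
\[
\EE\left|P^H-P^\ast\right|\leq C\sum_{m=1}^N\frac{\mu_m}{\sqrt{x_m}}.
\]
Conversely, take $N\geq2$ identical servers of size $k$ and $Nk$ equally popular items. Under Assumption~\ref{as:1}, the left side is then at least $1/(12\sqrt k)$.
\end{theorem}
\begin{proof}See Section~\ref{pf:3}.\end{proof}

This covers finite Zipf catalogues with $\alpha\leq1$ under pairwise independent hashing. A setting of this kind was examined in~\cite{JQT} only by simulation.

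\section{Examples}

Condition (a) can often be checked directly from the tail of the distribution.

\begin{corollary}\label{co:1}
Suppose that $q_i>0$ for all $i$.
\begin{enumerate}
\item[(i)] If $\sum_{i>n}q_i\geq q_n\sqrt n\,\log^2n$ for all large $n$, then (a) holds.
\item[(ii)] If $q_i\sim c_\circ\exp\big(-i^\beta(\log\log i)^{-\lambda}\big)$ with $0<\beta<1$ and $\lambda\in\mathbb R$, then $\eta_j\asymp2^{j(\beta-1/2)}(\log j)^{-\lambda}$.
\end{enumerate}
\end{corollary}
\begin{proof}See Section~\ref{pf:co}.\end{proof}

\noindent\textbf{Example 1.} Part (i) applies to all regularly varying popularities, since $\sum_{i>n}q_i\geq nq_{2n}$. It also applies to $q_i\asymp e^{-c\log^2i}$ with $c>0$.

\medskip\noindent\textbf{Example 2.} Let $q_i\sim c_\circ e^{-i^\beta}$ with $0<\beta<1$. If $\beta<1/2$, then (\ref{eq:virtual}) holds almost surely. If $\beta\geq1/2$, then $P^H$ has no deterministic equivalent, even in probability.

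\medskip\noindent\textbf{Example 3.} Let $\beta=1/2$ in part (ii). Then (\ref{eq:virtual}) holds in probability if and only if $\lambda>0$, and almost surely if and only if $\lambda>1/2$.

\section{Conclusion}

Under independent requests and fully independent hashing, one series decides whether a fixed LRU cluster almost surely behaves like a single cache. When the number of servers is unrestricted and the popularities are Zipf with $\alpha>1$, the hash function must be $(\lfloor\alpha\rfloor+1)$-wise independent to guarantee a small relative error. Pairwise independence always controls the additive error. We have not treated dependent requests or unequal item sizes, and we do not claim that the rate in Theorem~\ref{th:2}(i) is optimal.

\section{Proofs}

We use two standard inequalities~\cite{BLM,Hoeffding}. A sum $S$ of independent $[0,1]$-valued variables with finite mean satisfies Bernstein's inequality
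\begin{equation}\label{eq:bern}
\PP[|S-\EE S|\geq z]\leq2\exp\big(-z^2/(2\operatorname{Var}S+2z/3)\big).
\end{equation}
Independent centered variables $X_i$ with ranges of lengths $c_i$ satisfy Hoeffding's maximal inequality
\begin{equation}\label{eq:hoef}
\PP\Big[\sup_n\Big|\sum_{i\leq n}X_i\Big|>z\Big]\leq2\exp\Big(-2z^2\big/\sum_ic_i^2\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:1}}\label{pf:1}

Lemmas~\ref{le:basic}--\ref{le:thin} express each server's miss ratio through its random characteristic time, under a mild lower bound on $v$. Lemma~\ref{le:max} controls that time, which gives sufficiency. For necessity, Lemma~\ref{le:irr} handles distributions that violate the lower bound on $v$. The remaining ones are handled by moving popular items between two servers, with the help of Lemma~\ref{le:tilt}.

Throughout this subsection the hypotheses of Theorem~\ref{th:1} are in force. We number the servers so that $b_1/\mu_1=\min_mb_m/\mu_m$.

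\begin{lemma}\label{le:basic}
Let $A$ be infinite and $t>0$. Put $u_i=q_it$ and $h_A(t)=\#\{i\in A:u_i\geq1\}$. With all sums taken over $A$ and the subscript $A$ omitted, the following hold.
\begin{enumerate}
\item[(i)] $F$ is strictly decreasing and convex.
\item[(ii)] $v\leq T$, and $v(t)\,\kappa(T(t))=-tg'(t)/g(t)\leq2\log(T(t)/v(t))$.
\item[(iii)] $\sum_{u_i\geq1}e^{-u_i}\leq v(t)$ and $\sum_{u_i<1}u_i\leq ev(t)$. Hence $|T(t)-h(t)|\leq ev(t)$.
\item[(iv)] For an integer $r\geq T(t)$, the items of $A$ other than its $r$ most popular ones have total popularity at most $g(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $F'(T(t))=g'(t)/g(t)<0$. This is nondecreasing in $t$, because a positive sum of exponentials is log-convex. This proves (i).

For (ii), use $ue^{-u}\leq ue^{-u/2}\leq1-e^{-u}$. The number $\bar u=-tg'/g$ is the mean of the $u_i$ under the weights $u_ie^{-u_i}/v$. Jensen's inequality gives $e^{\bar u/2}\leq\sum u_ie^{-u_i/2}/v\leq T/v$.

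The first two bounds in (iii) hold term by term. The third follows from $T-h=\sum_{u_i<1}p_i-\sum_{u_i\geq1}e^{-u_i}$.

For (iv), write $g=\sum q_i-\sum q_ip_i$. Since $0\leq p_i\leq1$ and $\sum p_i\leq r$, the last sum is at most the sum of the $r$ largest $q_i$.
\end{proof}

Call an infinite set $A$ \emph{regular} if $\liminf_{t\to\infty}v_A(t)/T_A(t)^{2/5}>0$.

\begin{lemma}\label{le:ct}
If $A$ is regular, then $F_A(y+z)\sim F_A(y)$ as $y\to\infty$, uniformly for $|z|\leq y^{3/8}$. Moreover $L_A(k)\sim F_A(k)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
We omit the subscript $A$. Lemma~\ref{le:basic}(ii) gives $\kappa(y)=O(y^{-2/5}\log y)$, which proves the first claim.

Let $\tau_k$ be the $k$th smallest of the $E_i$, $i\in A$. Item $i$ is absent exactly when $E_i$ exceeds the $k$th smallest of the other times. That order statistic is independent of $E_i$ and lies in $[\tau_k,\tau_{k+1}]$. Therefore
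\begin{equation}\label{eq:sand}
\EE g(\tau_{k+1})\leq L(k)\leq\EE g(\tau_k).
\end{equation}
Put $t=T\inv(k)$ and $t_\pm=(1\pm k^{-1/10})t$. For large $k$ and $s\in[t_-,t_+]$, we have $T(s)\leq2k$ and $v(s)\geq1$, so $-sg'(s)/g(s)\leq2\log(2k)$. Consequently
\[
g(t_\pm)\sim g(t),\qquad v(t_\pm)\sim v(t),\qquad |T(t_\pm)-k|\sim k^{-1/10}v(t)\to\infty .
\]
The number of $i\in A$ with $E_i\leq s$ has mean $T(s)$ and variance $\sum p_i(s)(1-p_i(s))\leq v(s)$. By (\ref{eq:bern}) and regularity, for some $c>0$ and all large $k$,
\begin{equation}\label{eq:tau}
\PP[\tau_k\leq t_-]+\PP[\tau_{k+1}>t_+]\leq e^{-ck^{1/5}}.
\end{equation}
With (\ref{eq:sand}), this gives $L(k)\geq(1-o(1))g(t)$.

For the upper bound, note that $T(t_-)\leq k-3$ for large $k$. The event $\{\tau_k\leq s\}$ requires $E_i\leq s$ for three items outside the $k-3$ most popular ones. By Lemma~\ref{le:basic}(iv), its probability is at most $(sg(t_-))^3$, for every $s>0$. Integration gives $\EE\tau_k^{-2}\leq3g(t_-)^2$. On $\{\tau_k\leq t_-\}$ we have $g(\tau_k)\leq T(\tau_k)/\tau_k\leq k/\tau_k$. By Cauchy--Schwarz and (\ref{eq:tau}),
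\[
\EE g(\tau_k)\leq g(t_-)+\sqrt3\,k\,g(t_-)\,\PP[\tau_k\leq t_-]^{1/2}=(1+o(1))g(t).
\]
Since $g(t)=F(k)$, the lemma follows.
\end{proof}

Define
\[
f_m^H(y)=\mu_m\,g\big(T_{A_m}\inv(y)\big),\qquad \hat P^H(x)=\sum_{m=1}^Nf_m^H(b_mx).
\]

\begin{lemma}\label{le:thin}
If $\NN$ is regular, then almost surely every $A_m$ is regular, $T_{A_m}(t)\sim\mu_mT(t)$, and
\[
L_{A_m}(\lfloor y\rfloor)\sim F_{A_m}(y)\sim f_m^H(y).
\]
In particular, $P^H\sim\hat P^H(x)$ almost surely.
\end{lemma}
\begin{proof}
Let $t_n=T\inv(n)$. The variable $v_{A_m}(t_n)$ is a sum of independent $[0,1]$-valued terms. Its mean $\mu_mv(t_n)$ is at least a constant times $n^{2/5}$, and its variance is at most its mean. By (\ref{eq:bern}) and the Borel--Cantelli lemma, $g_{A_m}(t_n)\sim\mu_mg(t_n)$ almost surely. Both functions are monotone, and $g(t_{n+1})\sim g(t_n)$ by Lemma~\ref{le:ct}. Hence $g_{A_m}(t)\sim\mu_mg(t)$. Integrating gives $T_{A_m}\sim\mu_mT$, so $A_m$ is regular. The rest follows from Lemma~\ref{le:ct}.
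\end{proof}

\begin{lemma}\label{le:max}
Let $\Delta_m(y)=\sup\{|T_{A_m}(t)-\mu_mT(t)|:T(t)\leq y\}$. Then $\PP[\Delta_m(y)>z]\leq2e^{-2z^2/y}$ for $y,z>0$.
\end{lemma}
\begin{proof}
Let $s=T\inv(y)$ and $0<t\leq s$. The ratio $(1-e^{-qt})/(1-e^{-qs})$ is nondecreasing in $q$, because $u/(e^u-1)$ decreases in $u$. So $p_i(t)/p_i(s)$ lies in $[0,1]$ and is nonincreasing in $i$. Summation by parts gives
\[
|T_{A_m}(t)-\mu_mT(t)|\leq\sup_n\Big|\sum_{i\leq n}(\ind\{i\in A_m\}-\mu_m)p_i(s)\Big|.
\]
The right side does not depend on $t$. Apply (\ref{eq:hoef}), using $\sum_ip_i(s)^2\leq y$.
\end{proof}

\begin{lemma}\label{le:irr}
If $\NN$ is not regular, then (c) fails even in probability.
\end{lemma}
\begin{proof}
Let $t\to\infty$ along a sequence with $v(t)\leq T(t)^{2/5}$. Put $h=h(t)$ and $Q=\sum_{i>h}q_i$. Lemma~\ref{le:basic}(iii) gives $h\sim T(t)$ and $Q=O(h^{2/5}/t)$. Choose $x$ with $b_1x=\mu_1(h+K\sqrt h)$, where $K$ is a large constant. Then $b_mx\geq\mu_m(h+K\sqrt h)$ for all $m$. Let $h_m=|A_m\cap\{1,\dots,h\}|$, a binomial variable.

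By Chebyshev's inequality, with probability at least $1/2$ we have $h_m\leq x_m-\sqrt h$ for all $m$. Fix such an $H$. An item $i\leq h$ is then absent only if at least $\sqrt h+1$ requests for items beyond $h$ have followed its last request. Since $q_i\geq1/t$, its contribution to $P^H$ is at most
\[
q_i(1+q_i/Q)^{-\sqrt h-1}\leq Q\big(1+1/(tQ)\big)^{-\sqrt h}=o(Q/h).
\]
Hence $P^H\leq2Q=O(h^{2/5}/t)$.

On the other hand, $0<\mu_1<1$. By the central limit theorem, $h_1\geq x_1+\sqrt h$ with probability bounded away from zero. In that case at least $\sqrt h$ items of popularity at least $1/t$ are absent at all times, so $P^H\geq\sqrt h/t$. These two estimates rule out (c).
\end{proof}

\begin{lemma}\label{le:tilt}
Let $\rho_j$, $j\in J\subseteq\NN$, be independent nonnegative variables with mean $1$ and finite second moments, such that $\sum_j1/\EE\rho_j^2=\infty$. If almost surely only finitely many of the events $\mathcal B_j$ occur, then $\liminf_{j\in J}\EE[\rho_j\ind_{\mathcal B_j}]=0$.
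\end{lemma}
\begin{proof}
Given $j_0$, choose a finite set $I\subseteq J\cap[j_0,\infty)$ with $S=\sum_{j\in I}1/\EE\rho_j^2\geq1$. The convex combination $\bar\rho=S^{-1}\sum_{j\in I}\rho_j/\EE\rho_j^2$ has mean $1$ and variance at most $1/S\leq1$. Put $\mathcal B=\bigcup_{j\geq j_0}\mathcal B_j$. Then
\[
\min_{j\in I}\EE[\rho_j\ind_{\mathcal B_j}]\leq\EE[\bar\rho\,\ind_{\mathcal B}]\leq\sqrt{2\PP[\mathcal B]},
\]
and the right side tends to $0$ as $j_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}: sufficiency]
Condition (a) implies $\eta_j\to0$, so assume the latter. Then $\kappa(y)\leq Cy^{-1/2}$ for all $y>0$ and some $C$. Concavity gives $T(s)\geq sT(t)/t$ for $s\leq t$. By (\ref{eq:kappa}),
\[
\frac1{v(t)}=\frac1t\Big(1+\int_0^t\kappa(T(s))\,ds\Big)\leq\frac1t+\frac{2C}{\sqrt{T(t)}}.
\]
Since $t\geq T(t)$, the set $\NN$ is regular. So $M\sim F$ by Lemma~\ref{le:ct}, and Lemma~\ref{le:thin} applies.

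Fix $m$, and put $y=b_mx/\mu_m$ and $y'=T(T_{A_m}\inv(b_mx))$. Almost surely $y'\sim y$ and $L_{A_m}(x_m)\sim\mu_mF(y')$. By definition, $\mu_m|y-y'|\leq\Delta_m(y')$. For large $x$, every interval $[2^j,2^{j+1}]$ that meets the segment between $y$ and $y'$ has $|j-\log_2y|\leq2$ and $y'\leq2^{j+2}$. Integrating $\kappa$ over this segment gives
\[
\Big|\log\frac{F(y')}{F(y)}\Big|\leq\frac1{\mu_m}\sum_{|j-\log_2y|\leq2}\omega_j,\qquad\text{where }\ \omega_j=2^{-j/2}\eta_j\,\Delta_m(2^{j+2}).
\]
By Lemma~\ref{le:max}, $\PP[\omega_j>\epsilon]\leq2\exp(-\epsilon^2/(2\eta_j^2))$. Hence $\omega_j\to0$ in probability, and almost surely under (a). This proves (b) in each sense. Summing over $m$ gives (c) and (\ref{eq:virtual}).
\end{proof}

In the converse, the first-order fluctuations of different servers may cancel in $P^H$. We therefore use second differences, which have the same sign on all servers by convexity.

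\begin{proof}[Proof of Theorem~\ref{th:1}: necessity]
Assume (c) in one of the two senses. By Lemmas~\ref{le:irr} and~\ref{le:thin}, $\NN$ is regular and $\hat P^H(x)/c(x)\to1$ in that sense. Suppose that the corresponding condition on $(\eta_j)$ fails.
\begin{itemize}
\item In the almost sure case, take $\epsilon$ for which the series in (a) diverges, and let $J=\{j\geq1:\eta_j\geq1/j\}$. The series still diverges over $J$.
\item In the other case, take $\epsilon=1$ and an infinite set $J$ with $\inf_{J}\eta_j>0$.
\end{itemize}
In both cases $\eta_j\geq1/j$ for large $j\in J$, and we consider only such $j$. Fix the constants
\[
\mu_\ast=\min_m\mu_m,\qquad C_0=4\Big(\frac1{\mu_1}+\frac1{\mu_2}\Big),\qquad \delta=\sqrt{\frac{\epsilon}{C_0}},\qquad R=\Big\lceil\frac{20}{\delta}\Big\rceil,\qquad \gamma=\min\Big\{\frac13,\frac{\mu_1\delta}{70R}\Big\},
\]
and $K\geq1$ with $2Ne^{-\mu_\ast^2K^2/16}\leq1/2$.

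\emph{Step 1: a steep part of the miss curve.}
Let $n=2^j$, and choose $y\in[n,2n]$ with $\kappa(y)=\eta_j/\sqrt n$. Put
\[
w=\sqrt n\,\max\{K,\delta/\eta_j\}=O(j\sqrt n),\qquad k_l=\mu_1y+(l-\tfrac12)w,\qquad \xi_l=k_l/b_1 .
\]
Define three times $r<s<t$ by
\[
T(r)=y-3w/\mu_\ast,\qquad T(s)=y-w/4,\qquad T(t)=y.
\]
Since $F$ is convex and $w\kappa(y)\geq\delta$, we have $g(s)\geq(1+\delta/4)g(t)$. By Lemma~\ref{le:max}, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\Delta_m(y)\leq\mu_\ast w/4\quad\text{for all }m.
\end{equation}
For $l\geq1$, our numbering of the servers gives $b_m\xi_l\geq\mu_m(y+w/2)$. So (\ref{eq:good}) implies
\begin{equation}\label{eq:times}
T_{A_1}(s)\geq k_0,\qquad T_{A_m}(t)\leq b_m\xi_l,\qquad T_{A_m}(r)\leq b_m\xi_l-w\qquad(l\geq1).
\end{equation}
The first two of these inequalities yield
\begin{equation}\label{eq:drop}
f_1^H(k_0)\geq(1+\delta/4)\mu_1g(t),\qquad f_1^H(k_1)\leq\mu_1g(t),\qquad \hat P^H(\xi_l)\leq g(t)\quad(l\geq1).
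\end{equation}

\emph{Step 2: two perturbed hash functions.}
Let $B_j=\{i:n/4<i\leq n/2\}$ and $\theta=4w/n$. Obtain $H^+$ from $H$ by moving each item of $B_j\cap A_2$ to server $1$, independently with probability $\theta/\mu_2$. Obtain $H^-$ from $H$ by moving each item of $B_j\cap A_1$ to server $2$, independently with probability $\theta/\mu_1$. Let $V^\pm$ be the sets moved. For each sign, the items of $B_j$ belong to $V^\pm$ independently with probability $\theta$.

Lemma~\ref{le:basic}(ii) gives $v(t)\leq2\log(2n)/\kappa(y)=O(j^2\sqrt n)$. By Lemma~\ref{le:basic}(iii), it follows that $h(t)\geq n/2$ and $\sum_{i\in B_j}(1-p_i(t))\leq v(t)$. Hence
\[
\sum_{i\in B_j}(1-p_i(r))\leq v(t)+T(t)-T(r)=O(j^2\sqrt n).
\]
Thus the nonnegative variable $|V^\pm|-T_{V^\pm}(r)$ has mean $O(j^3)$. Also, $|V^\pm|$ has mean $w$ and variance at most $w$. By the inequalities of Markov and Chebyshev, with probability tending to $1$,
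\begin{equation}\label{eq:moved}
|T_{V^\pm}(u)-w|\leq n^{1/3}\quad\text{for all }u\geq r\text{ and both signs}.
\end{equation}

\emph{Step 3: the perturbations hardly change $\hat P$.}
The values of $H^\pm$ are independent. On $B_j$, they equal $1$ and $2$ with probabilities $\mu_1\pm\theta$ and $\mu_2\mp\theta$. So the law of $H^\pm$ has a density $\rho_j^\pm$ with respect to the law of $H$. This density depends only on the values on $B_j$, and
\[
\EE(\rho_j^\pm)^2=\Big(1+\frac{\theta^2}{\mu_1}+\frac{\theta^2}{\mu_2}\Big)^{n/4}\leq e^{C_0w^2/n}\leq e^{C_0K^2}e^{\epsilon/\eta_j^2}.
\]
The same bound holds for $\rho_j=(\rho_j^++\rho_j^-)/2$. The $\rho_j$ are independent because the blocks $B_j$ are disjoint.

Call a hash function \emph{$j$-bad} if its $\hat P$ satisfies $|\hat P(\xi_l)/c(\xi_l)-1|>\gamma$ for some $1\leq l\leq R$. Let $\mathcal B_j$ be the event that $H$ is $j$-bad. Then $\PP[\mathcal B_j]\to0$, and
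\[
\PP[H^+\text{ is $j$-bad}]+\PP[H^-\text{ is $j$-bad}]=2\,\EE[\rho_j\ind_{\mathcal B_j}].
\]
The right side tends to $0$ along a subsequence of $J$. In the almost sure case this is Lemma~\ref{le:tilt}. In the other case it follows from Cauchy--Schwarz, since $\EE\rho_j^2$ is bounded. Note that $(1+\gamma)/(1-\gamma)\leq1+3\gamma$. Along the subsequence we therefore have, with probability tending to $1$,
\begin{equation}\label{eq:close}
\hat P^{H^\pm}(\xi_l)\leq(1+3\gamma)\hat P^H(\xi_l),\qquad1\leq l\leq R.
\end{equation}

\emph{Step 4: the contradiction.}
Along the subsequence, (\ref{eq:good}), (\ref{eq:moved}) and (\ref{eq:close}) hold together with probability at least $1/2-o(1)$. The $o(1)$ terms in the rest of the proof come from Lemmas~\ref{le:ct} and~\ref{le:thin} applied to the unperturbed $H$, at arguments of order $n$. They tend to $0$ almost surely. So for large $j$ there is an outcome in which the three statements hold and these terms are as small as we wish. Fix such an outcome.

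Let $m\in\{1,2\}$, $H'\in\{H^+,H^-\}$ and $k=b_m\xi_l$, with $1\leq l\leq R$. Let $A_m'$ be the set of items of server $m$ under $H'$. Put $\sigma=1$ if this server gains items, and $\sigma=-1$ if it loses them. By (\ref{eq:times}), the time $u=T_{A_m}\inv(k-\sigma w+n^{1/3})$ is at least $r$. Then (\ref{eq:moved}) gives $T_{A_m'}(u)\geq k$. Hence
\[
f_m^{H'}(k)\geq\mu_mg(u)=f_m^H(k-\sigma w+n^{1/3})=(1+o(1))F_{A_m}(k-\sigma w).
\]
The other servers are unchanged. Sum over all servers and both perturbations, and use the convexity of $F_{A_2}$. This gives
\[
\hat P^{H^+}(\xi_l)+\hat P^{H^-}(\xi_l)\geq(1-o(1))\big(2\hat P^H(\xi_l)+D_l\big),
\]
where $D_l=F_{A_1}(k_{l-1})-2F_{A_1}(k_l)+F_{A_1}(k_{l+1})\geq0$. By (\ref{eq:close}) and (\ref{eq:drop}), $D_l\leq7\gamma g(t)$ for $1\leq l\leq R$.

Let $G_l=F_{A_1}(k_l)-F_{A_1}(k_{l+1})$, so that $G_l=G_{l-1}-D_l$. By (\ref{eq:drop}) and Lemma~\ref{le:thin}, $G_0\geq\mu_1\delta g(t)/5$. The choice of $\gamma$ then gives $G_l\geq\mu_1\delta g(t)/10$ for $1\leq l\leq R$. Therefore
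\[
F_{A_1}(k_1)\geq G_1+\dots+G_R\geq2\mu_1g(t).
\]
But (\ref{eq:drop}) also gives $F_{A_1}(k_1)\leq(1+o(1))\mu_1g(t)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:2}}\label{pf:2}

Lemmas~\ref{le:list} and~\ref{le:master} hold for every popularity distribution, and are also used for Theorem~\ref{th:3}. List the items in increasing order of $E_i$ as $\pi(1),\pi(2),\dots$. If the catalogue is finite, continue the list with dummy items of popularity $0$, hashed independently. The list $\pi$ is independent of $H$. Until the catalogue is exhausted, each entry is drawn from the remaining items with probability proportional to popularity. For real $z\geq0$, put
\[
a_j=q_{\pi(j)},\qquad\bar a_j=\EE a_j,\qquad U_z=\sum_{j>z}a_j,\qquad\text{so that }\ \EE U_z=M(z).
\]

\begin{lemma}\label{le:list}
The sequence $\bar a_j$ is nonincreasing, and $\bar a_j\leq1/j$. For $z>0$,
\[
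\bar a_{\lfloor z\rfloor+1}\leq\frac2zM(z/2),\qquad \EE\Big[\Big(\sum_{j>z}a_j^2\Big)^{1/2}\Big]\leq\sqrt{\frac2z}\,M(z/2).
\]
\end{lemma}
\begin{proof}
Condition on the first $j-1$ entries, and let $i,i'$ be remaining items with $q_i\geq q_{i'}>0$. The next two entries are $(i,i')$ with probability $q_iq_{i'}/(U_{j-1}(U_{j-1}-q_i))$. This is at least the probability of $(i',i)$. If no such pair remains, then $a_{j+1}=0$. So $\bar a_j\geq\bar a_{j+1}$, and $\sum_j\bar a_j=1$ gives $\bar a_j\leq1/j$.

There are at least $z/2$ integers in $(z/2,\lfloor z\rfloor+1]$, which proves the first displayed bound. Finally,
\[
\sum_{j>z}a_j^2=U_z\,\EE\big[a_{\lfloor z\rfloor+1}\mid\pi(1),\dots,\pi(\lfloor z\rfloor)\big].
\]
By Cauchy--Schwarz, the mean of its square root is at most $(M(z)\,\bar a_{\lfloor z\rfloor+1})^{1/2}$.
\end{proof}

\begin{lemma}\label{le:master}
Let $H$ be $d$-wise independent with $d\geq2$. Fix $m$, and write $A=A_m$ and $\mu=\mu_m$. Let $k\geq2d$ be an integer, $y=k/\mu$ and $1/k\leq\delta\leq1/2$. Then, with $C_d$ depending only on $d$,
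\[
\EE|L_A(k)-\mu M(y)|\leq C_d\,\mu\Big(\frac{M(\delta y/2)}{\sqrt k}+\sum_{j\leq\delta y}\Big(\frac jy\Big)^{d-1}\bar a_j\Big).
\]
\end{lemma}
\begin{proof}
Write $M_\ast=M(\delta y/2)$, and put
\[
\zeta_j=\ind\{\pi(j)\in A\},\qquad S_z=\sum_{j\leq z}\zeta_j,\qquad X_z=\sum_{j>z}a_j\zeta_j,\qquad Z_z=X_z-\mu U_z .
\]
Given $\pi$, the $\zeta_j$ are $d$-wise independent with mean $\mu$. Let $Y=\min\{j:S_j=k\}$, which is finite almost surely by Chebyshev's inequality. The server holds exactly the items of $A$ in the first $Y$ positions. So $L_A(k)=\EE[X_Y\mid H]$, and it suffices to bound $\EE|X_Y-\mu U_y|$.

For $0<r\leq1/2$, Chebyshev's inequality for $S_{(1-r)y}$ and $S_{(1+r)y}$ gives
\begin{equation}\label{eq:Y}
\PP[|Y-y|>ry\mid\pi]\leq3/(r^2k).
\end{equation}
Also $\EE[Z_z^2\mid\pi]\leq\mu\sum_{j>z}a_j^2$. Let $\mathcal E$ be an event with $\PP[\mathcal E\mid\pi]\leq p$ for a constant $p$. Conditional Cauchy--Schwarz and Lemma~\ref{le:list} give
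\begin{equation}\label{eq:Z}
\EE[|Z_z|\ind_{\mathcal E}]\leq\mu M_\ast\sqrt{\frac{2py}{kz}}\qquad(z\geq\delta y).
\end{equation}

First consider $|Y-y|\leq y/2$. Let $r$ run over the numbers $1/2,1/4,\dots$ that are at least $k^{-1/2}$. Put $\mathcal E_r=\{ry/2<|Y-y|\leq ry\}$, dropping the lower constraint for the smallest $r$. Then $\PP[\mathcal E_r\mid\pi]\leq12/(r^2k)$. This is trivial for the smallest $r$, and follows from (\ref{eq:Y}) for the others. Since $X_z$ and $U_z$ are monotone in $z$, on $\mathcal E_r$ we have
\[
|X_Y-\mu U_y|\leq\mu(U_{y-ry}-U_{y+ry})+|Z_{y-ry}|+|Z_{y+ry}|.
\]
The difference $U_{y-ry}-U_{y+ry}$ is a function of $\pi$. By Lemma~\ref{le:list}, its mean is at most $(2ry+1)\cdot4M_\ast/y\leq12rM_\ast$. Together with (\ref{eq:Z}), this shows that $\mathcal E_r$ contributes $O(\mu M_\ast/(rk))$. The sum over $r$ is $O(\mu M_\ast/\sqrt k)$.

The remaining event $\mathcal E=\{|Y-y|>y/2\}$ has $\PP[\mathcal E\mid\pi]\leq12/k$. On it we use
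\[
|X_Y-\mu U_y|\leq2\mu U_{\delta y}+|Z_{\delta y}|+\sum_{j\leq\delta y}a_j\zeta_j\ind\{S_{j-1}\geq k\}.
\]
By (\ref{eq:Z}) and $\delta k\geq1$, the first two terms contribute $O(\mu M_\ast/\sqrt k)$. For the sum, $d$-wise independence and $k\geq2d$ give
\[
\EE[\zeta_j\ind\{S_{j-1}\geq k\}\mid\pi]\leq\frac{\EE\big[\zeta_j\binom{S_{j-1}}{d-1}\mid\pi\big]}{\binom k{d-1}}=\frac{\mu^d\binom{j-1}{d-1}}{\binom k{d-1}}\leq\mu\Big(\frac{2j}y\Big)^{d-1}.
\]
Multiplying by $a_j$, taking expectations and summing completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}(i)]
By (\ref{eq:zipf}), $M(z)\asymp z^{1-\alpha}$ for $z\geq1/2$. Lemma~\ref{le:list} then gives $\bar a_j=O(j^{-\alpha})$. Since $d>\alpha$, Lemma~\ref{le:master} yields
\[
\EE|L_{A_m}(x_m)-\mu_mM(x_m/\mu_m)|\leq C\mu_mM(x_m/\mu_m)\big(\delta^{1-\alpha}x_m^{-1/2}+\delta^{d-\alpha}\big),
\]
where $C$ depends only on $(q_i)$ and $d$. Take $\delta=\frac12x_m^{-1/(2d-2)}$, which lies in $[1/x_m,1/2]$, and sum over $m$.
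\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}(ii)]
We overload some servers while preserving the first $d$ power sums of the server loads. Let $K=\max\{k,d\}+1$. By Newton's forward difference formula, there are integers $\ell_0,\dots,\ell_d$ such that
\begin{equation}\label{eq:newton}
\varphi(K)=\sum_{a=0}^d\ell_a\varphi(a)\qquad\text{for all polynomials $\varphi$ of degree at most $d$.}
\end{equation}
A \emph{trade} changes a multiset of integers as follows. It deletes $\ell_a$ copies of $a$ whenever $\ell_a>0$, inserts $|\ell_a|$ copies of $a$ whenever $\ell_a<0$, and inserts one copy of $K$. By (\ref{eq:newton}), a trade preserves the power sums of degrees $0,1,\dots,d$. In particular, it preserves the number of entries and their total.

\emph{Construction.} Let $N$ be large; for small $N$ use independent hashing. For each power of two $n$ with $N^{1-1/(4d)}\leq n\leq N$, hash the block $\{n+1,\dots,2n\}$ as follows.
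\begin{enumerate}
\item Throw $n$ balls independently and uniformly into $N$ bins, and record the multiset of the $N$ loads. Let $N_a$ be the number of loads equal to $a$.
\item Perform $\lfloor\min_{0\leq a\leq d}N_a/\max_a|\ell_a|\rfloor$ trades.
\item Choose $H_N$ on the block uniformly among all maps whose server loads form the resulting multiset.
\end{enumerate}
Treat different blocks independently, and hash all other items independently and uniformly.

\emph{Independence.} Take $e\leq d$ distinct items of one block and prescribe their servers. Suppose that $r$ distinct servers are prescribed, for $e_1,\dots,e_r$ items respectively. Let $(z)_e$ denote the falling factorial. Given the final loads $z_1,\dots,z_N$, listed in any order, the prescription has probability
\[
\frac1{(N)_r\,(n)_e}\sum_{m_1,\dots,m_r\ \mathrm{distinct}}\ \prod_{s=1}^r(z_{m_s})_{e_s}.
\]
This is a symmetric polynomial of degree at most $d$ in the loads. It is therefore a function of their first $d$ power sums, and the trades do not change it. Without the trades, the construction produces independent uniform values. So the unconditional probability is $N^{-e}$. As the blocks are independent, $H_N$ is $d$-wise independent and uniform.

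\emph{Miss ratio.} Below, $c_1,\dots,c_4>0$ depend only on $(q_i)$, $d$ and $k$. For $0\leq a\leq d$,
\[
\EE N_a=N\binom naN^{-a}(1-1/N)^{n-a}\geq c_1N(n/N)^d\geq c_1N^{3/4}.
\]
Moving one ball changes $N_a$ by at most $2$, so $\operatorname{Var}N_a\leq2N$ by the Efron--Stein inequality~\cite{BLM}. Thus $\PP[N_a<\EE N_a/2]=O(N^{-1/2})$. There are $\Theta(\log N)$ blocks. So with probability tending to $1$, every block sends $K>k$ of its items to each of at least $c_2N(n/N)^d$ servers. At any time, each such server lacks an item of that block, and this item has popularity at least $q_{2n}$. The blocks are disjoint and $d\leq\alpha$, so
\[
P^{H_N}\geq\sum_nc_2N(n/N)^dq_{2n}\geq c_3N^{1-\alpha}\sum_n(n/N)^{d-\alpha}\geq c_4N^{1-\alpha}\log N.
\]
By (\ref{eq:zipf}), $P^\ast=M(Nk)\asymp N^{1-\alpha}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:3}}\label{pf:3}
\begin{proof}
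If $x_m\geq4$, apply Lemma~\ref{le:master} with $d=2$ and $\delta=x_m^{-1/2}$. Since $M\leq1$ and $\bar a_j\leq1/j$, it gives
\[
\EE|L_{A_m}(x_m)-\mu_mM(x_m/\mu_m)|\leq2C_2\,\mu_m/\sqrt{x_m}.
\]
If $x_m<4$, the left side is at most $2\mu_m$. Summing over $m$ proves the upper bound.

In the example, $P^\ast=0$. Let $B$ be binomial with parameters $Nk$ and $1/N$. Then $\EE P^H=\EE(B-k)^+/k=\EE|B-k|/(2k)$. We have $\EE(B-k)^2\geq k/2$ and $\EE(B-k)^4\leq4k^2$. H\"older's inequality gives $\EE|B-k|\geq(k/2)^{3/2}/(2k)$. Hence $\EE P^H\geq1/(8\sqrt{2k})\geq1/(12\sqrt k)$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:1}}\label{pf:co}
\begin{proof}
(i) Write $h=h(t)$. Since $q_ht\geq1$, for large $t$ we have
\[
v(t)\geq e^{-1}t\sum_{i>h}q_i\geq e^{-1}\sqrt h\,\log^2h.
\]
By Lemma~\ref{le:basic}(iii), either $h\geq T/2$ or $v\geq T/(2e)$. In both cases $v$ is at least a constant times $\sqrt T\log^2T$. Lemma~\ref{le:basic}(ii) then gives $\eta_j=O(1/j)$, which implies (a).

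(ii) Let $\psi(z)=z^\beta(\log\log z)^{-\lambda}$ for large $z$. Then $h(t)=\psi\inv(\log(c_\circ t)+o(1))+O(1)$, and so
\[
\nu(t):=h(et)-h(t)\sim1/\psi'(h(t)).
\]
The function $\nu$ is locally bounded, tends to infinity and varies slowly. The number of items with $e^l\leq q_it<e^{l+1}$ equals $\nu(te^{-l-1})$. For large $t$, it is therefore $O(e^{|l|/2}\nu(t))$, uniformly in $l\in\mathbb Z$. Summing over $l$ for an upper bound, and keeping $l=-1$ for a lower bound, we obtain
\[
\sum_i(q_it)^re^{-q_it}\asymp\nu(t),\qquad r=1,2.
\]
By (\ref{eq:kappa}), $\kappa(T(t))\asymp\psi'(h(t))$. Lemma~\ref{le:basic}(iii) gives $T(t)\sim h(t)$. Hence $\kappa(y)\asymp y^{\beta-1}(\log\log y)^{-\lambda}$, which is the claim.
\end{proof}

\end{document}
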